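\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,cite,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\xx}{\mathcal{X}}
\newcommand{\yy}{\mathcal{Y}}
\newcommand{\ff}{\mathcal{F}}
\newcommand{\pp}{\mathcal{P}}
\newcommand{\Aa}{\mathcal{A}}
\newcommand{\Vv}{\mathcal{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rk}{rk_{psd}}

\begin{document}

\title{Domination ratio and formulation size of neighborhoods for the bipartite quadratic assignment problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how large a neighborhood for the \emph{bipartite quadratic assignment problem} must be if its local optima are to have domination ratio $1-\eps$. A neighborhood may depend on the current solution but not on the costs, and its size is that of its smallest semidefinite formulation. Let $m,n$ be the size parameters of the problem and $\ell=\min\{m,n\}$. For every fixed $\eta>0$ and all $\eps\geq \ell^{-2\ell}$, we prove that size $\Omega(\eps^{-1/2+\eta})$ is necessary, with no complexity assumption. Linear programs of size $O((m+n)^8\eps^{-1/2})$ suffice, so the exponent $1/2$ is exact. For the standard \emph{quadratic assignment problem} and $\eps\geq 1/n!$, the exponent is shown to be $1$. In particular, the semidefinite extension complexity is $n^{(1+o(1))n}$ for the bipartite problem with $m=n$, and $(n!)^{1-o(1)}$ for the standard problem.\medskip

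\noindent\emph{Keywords:} Quadratic assignment, domination analysis, local search, extended formulations, semidefinite programming.
\end{abstract}

\section{Introduction}

Given real costs $q_{iji'j'}$, $c_{ij}$ and $d_{ij}$, the \emph{bipartite quadratic assignment problem} (BQAP) asks for 0-1 matrices $x$ and $y$ that solve
\begin{align*}
\text{Minimize}\quad & f(x,y)=\sum_{i,j,i',j'}q_{iji'j'}x_{ij}y_{i'j'}+\sum_{i,j}c_{ij}x_{ij}+\sum_{i,j}d_{ij}y_{ij}\\
\text{subject to}\quad & \sum_j x_{ij}=1\quad (i=1,\ldots,m),\qquad \sum_i y_{ij}=1\quad (j=1,\ldots,n).
\end{align*}
In the variant BQAP1 both matrices are $m\times n$. In BQAP2, $x$ is $m\times m$ and $y$ is $n\times n$. Our results hold for both. Requiring $x=y$ to be an $n\times n$ permutation matrix gives the standard \emph{quadratic assignment problem} (QAP).

Punnen and Wang~\cite{PW} designed local search heuristics for BQAP. \'Custi\'c and Punnen~\cite{CP}, extending~\cite{PSK}, examined the problem by domination analysis~\cite{AGK,GP}, in which a heuristic is rated by the fraction of solutions that are guaranteed to be no better than its output. They proved that reaching the average objective value guarantees a fraction $1/(mn)$, and they added lower order terms by searching an exponentially large neighborhood. They also showed that local optima of two swap neighborhoods can be worse than average. In the other direction, for $m=n$ their NP-hardness theorem excludes only ratios of the form $1-n^{-\Theta(n)}$. This leaves open how much can be gained from richer neighborhoods.

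Many very large neighborhoods~\cite{AEOP,DW} are searched by solving a shortest path, flow or assignment problem, that is, a small linear program. We allow any linear or semidefinite program. Write $\ff=\xx\times\yy$ for the set of feasible solutions, identify $(x,y)$ with the array $x\otimes y=(x_{ij}y_{i'j'})$, and let $\pp$ be the convex hull of $\ff$. By the constraints, linear and constant terms can be absorbed into the quadratic term. So the objective functions are exactly the linear functions on $\pp$, and we will not need names for the costs again.

A \emph{neighborhood} of $s\in\ff$ is a nonempty convex set $K\subseteq\pp$ chosen independently of the costs, for example the convex hull of a set of neighbors. Its \emph{size} is the least $T\geq1$ such that $K$ is an affine image of an affine section of the cone of $T\times T$ positive semidefinite (psd) matrices. A linear program in standard form with $T$ variables gives size at most $T$. The size of $\pp$ itself is its \emph{semidefinite extension complexity}. The solution $s$ is \emph{locally optimal} if $f(z)\geq f(s)$ for all $z\in K$. We say that $K$ has \emph{domination ratio at least $1-\eps$} if, in every instance in which $s$ is locally optimal, at most $\eps|\ff|$ solutions are strictly better than $s$.

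The swap, concurrent swap and optimized swap neighborhoods of~\cite{PW,CP} are unions of polynomially many single solutions and sets $\{x\}\times\yy$ or $\xx\times\{y\}$, so they have polynomial size. The ratio $1/(mn)$ of~\cite{CP} is the case in which $K$ consists of the barycenter of $\pp$ alone. Also, if a heuristic with domination ratio $1-\eps$ always returns a point of a fixed convex set $K\subseteq\pp$, then $K$ is a neighborhood of every $s$ with at least that ratio.

In this paper we find the exponent of the trade-off between size and domination ratio. Let $\ell=\min\{m,n\}$. For every $\eta>0$ and $\ell^{-2\ell}\leq\eps<1$, the least size $T$ that gives ratio $1-\eps$ satisfies
\[
c(\eta)\,\eps^{-1/2+\eta}\ \leq\ T\ \leq\ O\big((m+n)^8\,\eps^{-1/2}\big),
\]
where $c(\eta)>0$ depends only on $\eta$ (Theorems~\ref{thm:lower} and~\ref{thm:upper}). For $m=n$ this covers every $\eps$ down to $1/|\ff|$. For QAP the exponent is $1$ (Theorem~\ref{thm:qap}), as it is for a plain list of random solutions. Thus the bipartite structure saves a square root, and no formulation improves on that exponent. The lower bounds are unconditional. They concern the worst local optimum in the model above, and are not bounds on the running time of arbitrary algorithms. The constant $c(\eta)$ is not explicit.

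The closest earlier lower bounds concern extended formulations. Aurora and Tiwary~\cite{AT} studied linear formulations for the QAP polytope. Lee, Raghavendra and Steurer~\cite{LRS} introduced the method that we follow, which turns a small semidefinite formulation into a sum of squares of low degree. Exponential lower bounds for semidefinite formulations have recently been obtained for matchings~\cite{OAI} and for constraint satisfaction problems~\cite{KL}; see also~\cite{BI}. A bound of the form $2^{\Omega(n)}$ does not determine the constant in the exponent, which is what we need here. The argument of~\cite{LRS} loses a factor of two in that constant at two places. The first is the passage from degree to size \cite[Theorem~1.8]{LRS}. The second is the choice of the hard function, Grigoriev's knapsack polynomial~\cite{Gri}, and it cannot be avoided with binary variables: every nonnegative quadratic on $\{0,1\}^k$ is a sum of squares of polynomials of degree at most $\lceil k/2\rceil$~\cite{FSP}. Section~\ref{sec:rank} removes both losses, for a number of variables that may grow with the instance. Section~\ref{sec:dom} applies this to neighborhoods.

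We write $[N]=\{1,\ldots,N\}$, and $\E$ over a finite set denotes the uniform average. The Euclidean norm is $|\cdot|$ and the Schatten $q$-norm is $\|\cdot\|_q$. The \emph{psd rank} $\rk M$ of a nonnegative matrix $M$ is the least order of real psd matrices $A_a,B_h$ with $M_{ah}=\Tr(A_aB_h)$. We put $e(t)=\exp(2\pi\mathrm{i}t)$ and $\widehat G(\theta)=\int G(z)e(-\theta\cdot z)\,dz$. For a function on a lattice $\Lambda\subset\R^d$ the integral is replaced by a sum. Its transform lives on the torus $\TT=\R^d/\Lambda^*$, where $\Lambda^*$ is the dual lattice. The torus carries the quotient metric and the uniform probability measure.

\section{Pairwise functions and semidefinite factorizations}\label{sec:rank}

Let $\Omega$ be a finite set. A function $p$ on $\Omega^k$ is \emph{pairwise} if $p(\omega)=\sum_{i,j\in[k]}p_{ij}(\omega_i,\omega_j)$ for some real functions $p_{ij}$. For real $r>0$, let $\Vv_r$ be the linear span of the real functions on $\Omega^k$ that depend on fewer than $r$ coordinates.

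For nonempty $\Aa\subseteq[N]^k$, the \emph{pattern matrix} $M(p,\Aa)$ has a row for each $a\in\Aa$ and a column for each tuple $h=(h_1,\ldots,h_k)$ of maps $h_i\colon[N]\to\Omega$. Its entry is $p(h(a))$, where $h(a)=(h_1(a_1),\ldots,h_k(a_k))$. If $p\geq0$, its psd rank is at most $N^k$. In this section we construct pairwise functions for which this trivial bound is almost attained.

\subsection{From factorizations to sums of squares}

Fix $1<q\leq2$ and put
\begin{equation}\label{eq:lambda}
\lambda=\left(\frac{(q-1)N}{|\Omega|}\right)^{1/q}.
\end{equation}
We use two known facts about psd matrices $A$ and $B$.
\begin{itemize}
\item[(F1)] For $0<\alpha\leq1$ and $t\geq1$ we have $\|A^\alpha-B^\alpha\|_t\leq\|\,|A-B|^\alpha\|_t$, where $|A-B|$ is the matrix absolute value. This is the inequality of Birman, Koplienko and Solomyak; see~\cite{Ando}.
\item[(F2)] The Bregman divergence $\Delta(A,B)=\Tr\big(A^q-B^q-qB^{q-1}(A-B)\big)$ is jointly convex in $(A,B)$~\cite{CT,PV}.
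\end{itemize}
The first lemma treats one coordinate. Its counting step is a Schatten norm form of the entropy argument for quantum random access codes~\cite{Nay}. For $\omega\in\Omega$, let $R(\omega)$ be the row of square blocks, indexed by $\{*\}\cup\Omega$, that has $I$ in position $*$, $\lambda^{-1/2}I$ in position $\omega$, and zeros elsewhere.

\begin{lemma}\label{lem:step}
Let $B_h$ be psd matrices of order $D$, indexed by the maps $h\colon[N]\to\Omega$. There are psd matrices $B'_a$, $a\in[N]$, of order $(|\Omega|+1)D$ such that
\[
R(\omega)B'_aR(\omega)^\top=\E_h[B_h\mid h(a)=\omega]\quad\text{for all }a,\omega,
\]
and $\E_a\Tr(B'_a)^q\leq(|\Omega|+1)^{q-1}\,\E_h\Tr B_h^q$.
\end{lemma}
\begin{proof}
Let $\bar B=\E_hB_h$, $B_{a\omega}=\E_h[B_h\mid h(a)=\omega]$ and $H_{a\omega}=B_{a\omega}^{1/2}-\bar B^{1/2}$. Let $W_a$ be the column of blocks with $\bar B^{1/2}$ in position $*$ and $\lambda^{1/2}H_{a\omega}$ in position $\omega$, and put $B'_a=W_aW_a^\top$. The first assertion holds because $R(\omega)W_a=B_{a\omega}^{1/2}$.

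For $s,t\geq0$, the weighted inequality of arithmetic and geometric means gives $qst^{q-1}\leq(2-q)s^q+2(q-1)(st)^{q/2}$. Equivalently,
\[
(q-1)(s^{q/2}-t^{q/2})^2\leq s^q-t^q-qt^{q-1}(s-t).
\]
Take orthonormal eigenbases of psd matrices $A$ and $B$, and sum this inequality over all pairs of eigenvalues, weighted by the squared inner products of the eigenvectors. We get $(q-1)\|A^{q/2}-B^{q/2}\|_2^2\leq\Delta(A,B)$. Now (F1), applied to $B_{a\omega}^{q/2}$ and $\bar B^{q/2}$ with $\alpha=1/q$ and $t=2q$, yields
\begin{equation}\label{eq:root}
(q-1)\|H_{a\omega}\|_{2q}^{2q}\leq\Delta(B_{a\omega},\bar B).
\end{equation}
Consider the martingale $Y_a=\E[B_h\mid h(1),\ldots,h(a)]$. Given $h(a)=\omega$, the means of $Y_a$ and $Y_{a-1}$ are $B_{a\omega}$ and $\bar B$. Hence, by (F2),
\[
\E\Tr Y_a^q-\E\Tr Y_{a-1}^q=\E\,\Delta(Y_a,Y_{a-1})\geq\E_\omega\Delta(B_{a\omega},\bar B).
\]
Summing over $a$ and using \eqref{eq:lambda} and \eqref{eq:root}, we obtain
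\begin{equation}\label{eq:budget}
\lambda^q\,\E_a\sum_\omega\|H_{a\omega}\|_{2q}^{2q}\leq\E_h\Tr B_h^q-\Tr\bar B^q.
\end{equation}
Finally, $B'_a$ has the same nonzero eigenvalues as $W_a^\top W_a=\bar B+\lambda\sum_\omega H_{a\omega}^2$. The triangle inequality and H\"older's inequality give
\[
\Tr(B'_a)^q\leq(|\Omega|+1)^{q-1}\Big(\Tr\bar B^q+\lambda^q\sum_\omega\|H_{a\omega}\|_{2q}^{2q}\Big).
\]
Average over $a$ and apply \eqref{eq:budget}.
\end{proof}

The next statement is a lifting theorem of the kind proved in~\cite{LRS,KL}. We need a version in which the exponents of $T$ and of $N^r$ are both close to $1$, whatever the value of $k$.

\begin{theorem}\label{thm:lift}
Let $p\colon\Omega^k\to[0,1]$, $T=\rk M(p,\Aa)$ and $r>0$, and suppose that $\lambda\geq1$. There are maps $S_0,S_1$ from $\Omega^k$ to a Euclidean space such that $p=|S_0+S_1|^2$, every coordinate of $S_0$ lies in $\Vv_r$, and
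\[
|S_1(\omega)|^2\leq\frac{N^k}{|\Aa|}\,(2|\Omega|+2)^k\,T^q\,\lambda^{-r}\qquad\text{for all }\omega\in\Omega^k.
\]
\end{theorem}
\begin{proof}
We may assume that $p\neq0$. Write $p(h(a))=\Tr(A_aB_h)$ with factors of order $T$. The matrix $\bar A=\E_{a\in\Aa}A_a$ is invertible, since otherwise we could restrict all factors to its range. Replacing $A_a$ by $\bar A^{-1/2}A_a\bar A^{-1/2}$ and $B_h$ by $\bar A^{1/2}B_h\bar A^{1/2}$, we get
\begin{equation}\label{eq:normal}
\E_{a\in\Aa}A_a=I,\qquad \Tr B_h=\E_{a\in\Aa}\Tr(A_aB_h)\leq1.
\end{equation}

Apply Lemma~\ref{lem:step} to $h_1,\ldots,h_k$ in turn. In step $i$ the matrices are indexed by $(a_1,\ldots,a_{i-1},h_i,\ldots,h_k)$, and the lemma replaces $h_i$ by $a_i$, separately for each value of the other indices. We end with psd matrices $Z_a$, $a\in[N]^k$, of order $T(|\Omega|+1)^k$, such that
\[
\mathbf R(\omega)Z_a\mathbf R(\omega)^\top=\E_h[B_h\mid h(a)=\omega],\qquad \E_{a\in[N]^k}\Tr Z_a^q\leq(|\Omega|+1)^{k(q-1)}.
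\]
Here $\mathbf R(\omega)$ is a row of $T\times T$ blocks indexed by $\alpha\in(\{*\}\cup\Omega)^k$. Write $\alpha\preceq\omega$ if $\alpha_i\in\{*,\omega_i\}$ for all $i$, and let $|\alpha|$ be the number of entries other than $*$. Then block $\alpha$ is $\lambda^{-|\alpha|/2}I$ if $\alpha\preceq\omega$, and is zero otherwise.

By H\"older's inequality and $1-1/q\leq\min\{1/2,q-1\}$,
\[
\E_{a\in[N]^k}\Tr Z_a\leq\big(T(|\Omega|+1)^{2k}\big)^{1-1/q}\leq T^{q-1}(|\Omega|+1)^k.
\]
The average over $\Aa$ is at most $N^k/|\Aa|$ times this bound, and $\E_{a\in\Aa}\Tr A_a=T$. By the Cauchy--Schwarz inequality, some $a\in\Aa$ satisfies
\begin{equation}\label{eq:pick}
\Tr A_a\cdot\Tr Z_a\leq\frac{N^k}{|\Aa|}\,T^q(|\Omega|+1)^k.
\end{equation}
Fix this $a$, let $Z^{(\alpha)}$ be the block rows of $Z_a^{1/2}$, and put
\[
S(\omega)=A_a^{1/2}\mathbf R(\omega)Z_a^{1/2}=\sum_{\alpha\preceq\omega}\lambda^{-|\alpha|/2}A_a^{1/2}Z^{(\alpha)}.
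\]
Then $\|S(\omega)\|_2^2=\E_h[\Tr(A_aB_h)\mid h(a)=\omega]=p(\omega)$. Let $S_0$ consist of the terms with $|\alpha|<r$, and $S_1$ of the others. The condition $\alpha\preceq\omega$ involves only $|\alpha|$ coordinates of $\omega$, so the entries of $S_0$ lie in $\Vv_r$. The sum has $2^k$ terms, so $\|S_1(\omega)\|_2^2\leq2^k\lambda^{-r}\Tr A_a\Tr Z_a$. Now use \eqref{eq:pick}.
\end{proof}

\subsection{A pairwise function from a lattice}

Our function has the form $|\omega_1+\cdots+\omega_k-z_0|^2-4d$, where the $\omega_i$ lie in a lattice in $\R^d$ and $z_0$ is far from that lattice. The knapsack polynomial of~\cite{Gri} is a one-dimensional function of this type. We construct a signed measure that gives our function a negative mean, but gives a nonnegative mean to the square of every member of $\Vv_r$, with $r$ close to $k$. Two classical ideas enter. One is Poisson summation of Gaussians over a lattice~\cite{Ban}. The other is that a radial function can be positive definite in low dimension without being so in high dimension~\cite{Sch}.

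\begin{lemma}\label{lem:radial}
Fix an integer $J\geq2$, let $d$ be sufficiently large, and put $\rho=\sqrt d/(100J)$. There are $0<\kappa\leq\rho/2$ and a continuous function $\nu_0\colon\R^d\to\R$ such that
\begin{itemize}
\item[\textup{(a)}] $|\nu_0(z)|(1+|z|)^{d+4}$ is bounded, and $\widehat{\nu_0}$ is supported in the ball $|\theta|<\rho$;
\item[\textup{(b)}] $\int\nu_0=1$ and $\int\nu_0(z)|z|^2\,dz=2d$;
\item[\textup{(c)}] $\int\nu_0|v|^2\geq0$ whenever $v(z)=\int G(\theta)e(\theta\cdot z)\,d\theta$, with $G$ integrable and supported in a union of at most $J$ balls of radius $\kappa$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $\tau$ have density $2\tau^{-3}$ on $[1,\infty)$, so that $\E\tau=2$, and consider the mixture of Gaussian densities
\[
g(z)=\E\big[(2\pi\tau)^{-d/2}\exp(-|z|^2/(2\tau))\big].
\]
For fixed $d$ it lies between two positive multiples of $(1+|z|)^{-d-4}$, and $\widehat g(\theta)=\E\exp(-2\pi^2\tau|\theta|^2)$. Fix a smooth function $\chi$ that is $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Assume that $\rho\geq2$, and let
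\[
b(t)=\chi(t-\rho^2/4)\,\E\exp(-2\pi^2\tau t)\qquad(t\geq0).
\]
This function vanishes for $t\leq\rho^2/4$. Since $2\pi^2\tau t\geq\tau+t$ for $\tau,t\geq1$, we have $|b^{(j)}(t)|\leq C_j\exp(-t)$, with $C_j$ independent of $d$. Let $\beta$ be the real radial Schwartz function with $\widehat\beta(\theta)=b(|\theta|^2)$, and put $\nu_0=g-\beta$. Property (a) is immediate. Property (b) holds because $\widehat\beta$ vanishes near the origin, so that all moments of $\beta$ vanish.

For (c), write $z=(u,w)\in\R^J\times\R^{d-J}$ and let $D=J+1$. We first show that, for large $d$,
\begin{equation}\label{eq:poly}
\int\beta(u,w)|P(w)|^2\,dw<\int g(u,w)|P(w)|^2\,dw
\end{equation}
for every $u$ and every nonzero complex polynomial $P$ of degree at most $D$. The right side may be infinite. In this part of the proof, $c$ and $C$ denote positive constants that depend only on $J$. Scale $P$ so that its coefficient vector, which has at most $d^D$ entries, has length $1$.

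Each orthonormal Hermite polynomial of degree at most $D$ has a coefficient vector of length at most $C$. Expanding $P$ in this basis shows that the standard Gaussian mean of $|P|^2$ is at least $cd^{-D}$. The same holds for $P(\sqrt\tau\,w)$ with $\tau\geq1$, whose coefficients are no smaller in modulus. Keeping only $\tau\in[1+|u|^2,\,2+2|u|^2]$ in the definition of $g$, we find that the right side of \eqref{eq:poly} is at least
\[
c\,d^{-D}(1+|u|^2)^{-2-J/2}\geq c\,d^{-D}(1+|u|^2)^{-D}.
\]

Next, let $w^\gamma$ be a monomial of degree at most $2D$ and put $\beta_\gamma(u)=\int\beta(u,w)w^\gamma\,dw$. Differentiating $b(|\xi|^2+|\xi'|^2)$ with respect to $\xi'\in\R^{d-J}$ at $\xi'=0$ shows that $\widehat{\beta_\gamma}(\xi)$ is a constant of modulus at most $C$ times $b^{(j)}(|\xi|^2)$, for some $j\leq D$. Fourier inversion and integration by parts in $\R^J$ give
\[
(1+|u|^2)^D|\beta_\gamma(u)|\leq C\int_{|\xi|\geq\rho/2}(1+|\xi|)^{2D}\exp(-|\xi|^2)\,d\xi\leq C\exp(-\rho^2/8).
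\]
So the left side of \eqref{eq:poly} is at most $Cd^D\exp(-\rho^2/8)(1+|u|^2)^{-D}$. As $\rho^2$ is linear in $d$, this proves \eqref{eq:poly}. From now on $d$ is fixed.

We claim that, for small enough $\kappa$,
\begin{equation}\label{eq:slice}
\int\nu_0(u,w)|V(w)|^2\,dw\geq0
\end{equation}
for every $u$ and every bounded continuous $V$ whose Fourier transform is supported within distance $\kappa$ of the origin. Otherwise there are $\kappa_j\to0$ and corresponding $u_j,V_j$ with
\[
1=\int g(u_j,w)|V_j(w)|^2\,dw<\int\beta(u_j,w)|V_j(w)|^2\,dw.
\]
Since $\beta<g$ outside a compact set, the $u_j$ are bounded, and we may assume that $u_j\to u$. The $V_j$ are then bounded in $L^2((1+|w|)^{-d-4}dw)$. Each $V_j$ equals its convolution with one fixed Schwartz function, chosen to have Fourier transform $1$ on a large ball. By the Cauchy--Schwarz inequality, $V_j$ and $\nabla V_j$ are $O((1+|w|)^{(d+4)/2})$ uniformly in $j$.

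A subsequence therefore converges, locally uniformly and as tempered distributions, to a function $P$. The Fourier transform of $P$ is supported at the origin, so $P$ is a polynomial. Fatou's lemma and dominated convergence give
\[
\int g(u,w)|P(w)|^2\,dw\leq1\leq\int\beta(u,w)|P(w)|^2\,dw.
\]
The second inequality shows that $P\neq0$. The first forces $2\deg P<J+4$, and hence $\deg P\leq D$. This contradicts \eqref{eq:poly} and proves the claim.

Finally, let $v$ be as in (c). As $\nu_0$ is radial, we may assume that the centers of the balls lie in $\R^J\times\{0\}$. Then \eqref{eq:slice} applies to $V=v(u,\cdot)$ for every $u$. Integrating over $u$ proves (c).
\end{proof}

\begin{lemma}\label{lem:lattice}
For every integer $J\geq2$ there are a dimension $d$, a lattice $\Lambda\subset\R^d$, a point $z_0$, a number $\kappa>0$ and a function $\nu\colon\Lambda\to\R$ such that
\begin{itemize}
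\item[\textup{(a)}] $\phi(z)=|z-z_0|^2-4d$ is nonnegative on $\Lambda$;
\item[\textup{(b)}] $\sum_z|\nu(z)|(1+|z|^2)<\infty$ and $\sum_z\nu(z)\phi(z)=-2d$;
\item[\textup{(c)}] $\sum_z\nu(z)|v(z)|^2\geq0$ for every summable $v\colon\Lambda\to\mathbb C$ whose Fourier transform vanishes outside a union of at most $J$ balls of radius $\kappa$ in $\TT$.
\end{itemize}
\end{lemma}
\begin{proof}
Take $d,\rho,\kappa,\nu_0$ from Lemma~\ref{lem:radial}. The ball of radius $\sqrt d/5$ about the origin has volume at most $(2\pi\mathrm e/25)^{d/2}<1$. By the Minkowski--Hlawka theorem~\cite{Cas}, some lattice $\Gamma$ of determinant $1$ has no nonzero point in this ball. The translates of the ball by $\Gamma^*$ do not cover $\R^d$, since $\Gamma^*$ also has determinant $1$. Put $\Lambda=10\Gamma^*$. Then some $z_0$ has distance at least $2\sqrt d$ from $\Lambda$, which gives (a). Moreover, all nonzero vectors of $\Lambda^*$ have length at least $\sqrt d/50=2J\rho$.

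Let $\nu(z)=\det(\Lambda)\,\nu_0(z-z_0)$. The Poisson formula
\[
\det(\Lambda)\sum_{z\in\Lambda}G(z-z_0)=\sum_{\xi\in\Lambda^*}\widehat G(\xi)\,e(-\xi\cdot z_0)
\]
holds when $G$ and $\widehat G$ are continuous and $O((1+|\cdot|)^{-d-1})$. For $G(z)=\nu_0(z)(|z|^2-4d)$ only the term $\xi=0$ remains, which gives (b).

For (c), join the centers of two balls if their distance in $\TT$ is less than $2\rho$. For each component $\mathcal C$ of this graph, lift its balls to $\R^d$ along a spanning tree, and let $U_{\mathcal C}$ be the union of the lifts. This set has diameter at most $2(J-1)\rho+2\kappa\leq(2J-1)\rho$, so it maps injectively to $\TT$. The images of different sets $U_{\mathcal C}$ have distance at least $2\rho-2\kappa\geq\rho$. By Fourier inversion,
\[
v(z)=\sum_{\mathcal C}v_{\mathcal C}(z-z_0)\quad(z\in\Lambda),\qquad v_{\mathcal C}(z)=\int_{U_{\mathcal C}}G_{\mathcal C}(\theta)e(\theta\cdot z)\,d\theta,
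\]
with bounded functions $G_{\mathcal C}$. For $\theta\in U_{\mathcal C}$ and $\theta'\in U_{\mathcal C'}$, the Poisson formula gives
\[
\sum_{z\in\Lambda}\nu(z)\,e\big((\theta-\theta')\cdot(z-z_0)\big)=\sum_{\xi\in\Lambda^*}\widehat{\nu_0}(\xi-\theta+\theta')\,e(-\xi\cdot z_0).
\]
If $\mathcal C\neq\mathcal C'$, all terms on the right vanish. If $\mathcal C=\mathcal C'$, all terms with $\xi\neq0$ vanish. Hence $\sum\nu|v|^2=\sum_{\mathcal C}\int\nu_0|v_{\mathcal C}|^2$, which is nonnegative by Lemma~\ref{lem:radial}(c).
\end{proof}

We now pass from one lattice variable to $k$ of them. The lattice will not depend on $k$, and this keeps the alphabet $\Omega$ small.

\begin{theorem}\label{thm:hard}
For every integer $J\geq2$ and every $\zeta>0$ there is $C\geq1$ with the following property. For each $k\geq1$ there are a set $\Omega$ with $|\Omega|\leq Ck^\zeta$, a pairwise function $p\colon\Omega^k\to[0,1]$ and a function $\mu\colon\Omega^k\to\R$ such that
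\[
\sum|\mu|\leq1,\qquad\sum\mu p\leq-C^{-k},\qquad\sum\mu\sigma^2\geq0\quad\text{for all }\sigma\in\Vv_{(1-1/J)k}.
\]
\end{theorem}
\begin{proof}
We use the objects of Lemma~\ref{lem:lattice}. All constants below are independent of $k$. Let $0<\kappa'\leq\kappa/2$. Choose $\psi\colon\Lambda\to\R$ with $\sum\psi^2=1$ such that $\widehat\psi$ is smooth, even, nonnegative and supported within distance $\kappa'$ of $0$. Then $\psi$ is even and decays faster than every power. Let $X_1,\ldots,X_k$ be independent with distribution $\psi^2$, let $X=\sum_iX_i$, and put $P_k(z)=\Pr(X=z)$. We have
\[
P_k(z)=\int_\TT(\widehat\psi*\widehat\psi)(\theta)^k\cos(2\pi\theta\cdot z)\,d\theta,
\]
and $\widehat\psi*\widehat\psi$ is nonnegative and supported within distance $2\kappa'$ of $0$. Therefore
\[
0\leq1-P_k(z)/P_k(0)\leq\min\{1,\,8\pi^2\kappa'^2|z|^2\}.
\]
By Lemma~\ref{lem:lattice}(b) and dominated convergence, we can fix $\kappa'$ so small that $\E[\nu(X)\phi(X)]\leq-P_k(0)$ for all $k$. By Chebyshev's inequality, half of the mass of $P_k$ lies on $O(k^{d/2})$ lattice points. As $P_k$ is largest at $0$, there is $c>0$ with
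\begin{equation}\label{eq:neg}
\E[\nu(X)\phi(X)]\leq-ck^{-d/2}.
\end{equation}

Let $\Omega=\{z\in\Lambda:|z|\leq Lk^{\zeta/d}\}$ for a large constant $L$, so that $|\Omega|=O(k^\zeta)$. For $z\in\Lambda$, put $\bar z=z$ if $z\in\Omega$, and $\bar z=0$ otherwise. Define
\[
p(\omega)=\phi(\omega_1+\cdots+\omega_k),\qquad\mu(\omega)=\E\big[\nu(X)\,\mathbf 1\{(\bar X_1,\ldots,\bar X_k)=\omega\}\big].
\]
The function $p$ is nonnegative, and it is pairwise because $\phi$ is quadratic. Both $\phi(X)$ and $\phi(\sum_i\bar X_i)$ lie between $0$ and $(|z_0|+\sum_i|X_i|)^2$, and they agree if all $X_i$ are in $\Omega$. By the Cauchy--Schwarz inequality, $\sum\mu p$ differs from the left side of \eqref{eq:neg} by
\[
O\Big(k^2\sqrt{k\Pr(|X_1|>Lk^{\zeta/d})}\Big).
\]
Since $\psi$ decays faster than every power, a large $L$ makes this at most $\frac c2k^{-d/2}$ for all $k$. Now divide $\mu$ by $\max|\nu|$, and divide $p$ by its maximum, which is polynomially bounded in $k$. The first two assertions follow for large $C$.

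For the third, let $\sigma\in\Vv_{(1-1/J)k}$ and define the summable function
\[
\Psi(z_1,\ldots,z_k)=\sigma(\bar z_1,\ldots,\bar z_k)\prod_i\psi(z_i)
\]
on $\Lambda^k$. The function $\sigma$ is a sum of terms that each omit more than $k/J$ coordinates. An omitted coordinate $i$ contributes the factor $\widehat\psi(\theta_i)$ to the Fourier transform of the corresponding term of $\Psi$. So $\widehat\Psi(\theta_1,\ldots,\theta_k)=0$ unless more than $k/J$ of the $\theta_i$ are within distance $\kappa'$ of $0$. For $\theta\in\TT^k$ let
\[
v_\theta(z)=\sum_{z_1+\cdots+z_k=z}\Psi(z_1,\ldots,z_k)\,e\Big(-\sum_i\theta_i\cdot z_i\Big),
\]
so that $\widehat{v_\theta}(t)=\widehat\Psi(\theta_1+t,\ldots,\theta_k+t)$.

If $\widehat{v_\theta}(t)\neq0$, then more than $k/J$ indices $i$ have $-\theta_i$ within distance $\kappa'$ of $t$. Two points $t$ at distance more than $2\kappa'$ give disjoint sets of indices. A maximal family of such points with pairwise distances above $2\kappa'$ thus has fewer than $J$ members. It follows that $\widehat{v_\theta}$ vanishes outside at most $J$ balls of radius $2\kappa'\leq\kappa$. By Parseval's identity and Lemma~\ref{lem:lattice}(c),
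\[
\sum_{z_1,\ldots,z_k}\nu(z_1+\cdots+z_k)\Psi(z_1,\ldots,z_k)^2=\int_{\TT^k}\sum_z\nu(z)|v_\theta(z)|^2\,d\theta\geq0.
\]
The left side is a positive multiple of $\sum\mu\sigma^2$.
\end{proof}

\begin{theorem}\label{thm:rank}
For every $\eta>0$ there is $N_0$ such that, for all $N\geq N_0$ and $1\leq k\leq N^3$, some pairwise function $p\colon\Omega^k\to[0,1]$ satisfies
\[
\rk M(p,\Aa)\geq N^{(1-\eta)k}\qquad\text{for every }\Aa\subseteq[N]^k\text{ with }|\Aa|\geq(N/36)^k.
\]
\end{theorem}
\begin{proof}
Take an integer $J\geq\max\{6,6/\eta\}$. Apply Theorem~\ref{thm:hard} with $\zeta=1/(3J)$, so that $|\Omega|\leq CN^{1/J}$. With $q=1+1/J$, \eqref{eq:lambda} gives $\lambda\geq c_1N^{1-2/J}$, which is at least $1$ for large $N$. Here and below, $c_1,c_2>0$ depend only on $J$.

Let $T=\rk M(p,\Aa)$. Apply Theorem~\ref{thm:lift} with $r=(1-1/J)k$, and put $S=S_0+S_1$ and $\delta=\max|S_1|$. We have $p=|S_0|^2+2\langle S,S_1\rangle-|S_1|^2$, where $|S|\leq1$ and $\sum\mu|S_0|^2\geq0$. Hence
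\[
-C^{-k}\geq\sum\mu p\geq-2\delta-\delta^2,
\]
and so $\delta\geq C^{-k}/3$. The bound of Theorem~\ref{thm:lift} now gives
\[
T^q\geq\frac19\left(\frac{\lambda^{1-1/J}}{36\,C^2(2|\Omega|+2)}\right)^k\geq\big(c_2N^{1-4/J}\big)^k\geq N^{(1-5/J)k}
\]
for large $N$. Therefore $T\geq N^{(1-6/J)k}$.
\end{proof}

\section{Domination analysis of neighborhoods}\label{sec:dom}

\subsection{The bipartite problem}

Suppose that the costs depend only on a coarse description of the solution, and that each description is shared by more than an $\eps$ fraction of all solutions. Then a neighborhood with ratio $1-\eps$ must detect every possible improvement. This links domination to Theorem~\ref{thm:rank}.

\begin{theorem}\label{thm:lower}
For every $\eta>0$ there is $c(\eta)>0$ such that the following holds for BQAP1 and BQAP2. Let $\ell=\min\{m,n\}$ and $\ell^{-2\ell}\leq\eps<1$. For every solution $s$, each neighborhood of $s$ with domination ratio at least $1-\eps$ has size at least $c(\eta)\,\eps^{-1/2+\eta}$.
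\end{theorem}
\begin{proof}
Let $K$ be such a neighborhood, of finite size $T$, and put $E=\eps^{-1/2}\leq\ell^\ell$. We may assume that $\eta<1/2$. Since $T\geq1$, we may also assume that $E$, and hence $\ell$, is large in terms of $\eta$. Set
\begin{equation}\label{eq:param}
k=\lceil\ln E/\ln\ell\rceil\leq\ell,\qquad N=\lfloor E^{1/k}/6\rfloor\leq\ell-1.
\end{equation}
Either $k=1$ or $E^{1/k}>\sqrt\ell$. In both cases $E^{1/k}$ is large and $k\leq E^{2/k}$. Thus $N\geq N_0$, $k\leq N^3$ and $N^k\geq E^{1-\eta}$. Let $p=\sum p_{ij}$ be given by Theorem~\ref{thm:rank}, and let $\Aa=[N]^k$.

Each of the first $k$ rows of $x$, and each of the first $k$ columns of $y$, has at least $\ell$ positions. In each of them, give the label $0$ to the position used by $s$. Split the other positions as evenly as possible into $N$ classes labeled $1,\ldots,N$. Each class contains at least a fraction $1/(2N)$ of the positions. A solution now has row labels $a_1,\ldots,a_k$ and column labels $b_1,\ldots,b_k$. For $a\in\Aa$, let $\ff_a$ be the set of solutions whose row labels and column labels are both given by $a$. Then
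\begin{equation}\label{eq:heavy}
|\ff_a|\geq(2N)^{-2k}|\ff|>\eps|\ff|.
\end{equation}

Let $\Pi$ send a solution to the vector of indicators $\mathbf 1\{a_i=\alpha,\ b_j=\beta\}$, where $i,j\in[k]$ and $0\leq\alpha,\beta\leq N$. This map is linear in $x\otimes y$, and it takes a single value $\Pi_a$ on $\ff_a$. We claim that $\Pi_a-\Pi(s)$ lies in the closure of the convex cone
\[
\{t(\Pi(z)-\Pi(s)):t\geq0,\ z\in K\}.
\]
If not, some linear function is nonnegative on the cone and negative at $\Pi_a-\Pi(s)$. Its composition with $\Pi$ is an objective function for which $s$ is locally optimal, while every member of $\ff_a$ is strictly better than $s$. By \eqref{eq:heavy}, this contradicts the assumed domination ratio.

Let $L\geq\sum_{i,j}\max|p_{ij}|$. For each column $h$ of $M(p,\Aa)$, define an objective function by
\begin{align*}
f_h={}&\sum_{i,j:\ a_i\neq0,\ b_j\neq0}p_{ij}\big(h_i(a_i),h_j(b_j)\big)+L\sum_i\mathbf 1\{a_i\neq b_i\}\\
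&+L\sum_{i,j}\mathbf 1\{\text{exactly one of }a_i,b_j\text{ is }0\}.
\end{align*}
It is a linear function of $\Pi$. A solution that pays a penalty $L$ has $f_h\geq0$. A solution that pays none either has all labels $0$ and $f_h=0$, or lies in some $\ff_a$ and has $f_h=p(h(a))$. So $f_h\geq0$ on $\pp$ and $f_h(s)=0$. By the claim, for every $\delta>0$ there are $t_a\geq0$ and $z_a\in K$ with
\begin{equation}\label{eq:approx}
|t_af_h(z_a)-p(h(a))|\leq\delta\qquad\text{for all }a\in\Aa\text{ and all }h.
\end{equation}

We now use the standard factorization argument~\cite{GPT}. Represent $K$ by a section of the psd cone of order $T$. After passing to the smallest face of the cone that contains the section, the section contains a positive definite matrix. Since $f_h\geq0$ on $K$, semidefinite duality gives a psd matrix $B_h$ and a number $\gamma_h\geq0$ such that $f_h(z)=\Tr(ZB_h)+\gamma_h$ whenever the point $Z$ of the section represents $z$. Hence the matrix $(t_af_h(z_a))$ has psd rank at most $T+1$.

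Normalized as in \eqref{eq:normal}, factorizations of least order stay bounded as $\delta\to0$. Passing to a convergent subsequence in \eqref{eq:approx}, we obtain
\[
2T\geq T+1\geq\rk M(p,\Aa)\geq N^{(1-\eta)k}\geq E^{1-2\eta}=\eps^{-1/2+\eta}.\qedhere
\]
\end{proof}

The exponent $1/2$ is attained by a neighborhood of the same shape as the optimized swap neighborhood, in which the swaps are replaced by random samples. The proof combines the usual $\eps$-net argument~\cite{HW} with the freedom to fix either $x$ or $y$.

\begin{theorem}\label{thm:upper}
For BQAP1 and BQAP2 and every $0<\eps<1$, there is a polytope $K\subseteq\pp$ that is described by a linear program of size $O((m+n)^8\eps^{-1/2})$ and has domination ratio at least $1-\eps$ as a neighborhood of every solution.
\end{theorem}
\begin{proof}
Let $t=\lceil\eps^{-1/2}(m^2n^2+1)\ln(2|\ff|)\rceil$. Draw $x^1,\ldots,x^t\in\xx$ and $y^1,\ldots,y^t\in\yy$ uniformly and independently. Let $K$ be the convex hull of all the sets $\{x^i\}\times\yy$ and $\xx\times\{y^i\}$.

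The sets $\{z\in\ff:f(z)<f(s)\}$, over all $f$ and $s$, are cut out of $\ff$ by homogeneous open halfspaces in dimension $m^2n^2$. By the Sauer--Shelah lemma there are at most $(2|\ff|)^{m^2n^2}$ of them. If such a set has density more than $\eps$, then its projection to $\xx$ or its projection to $\yy$ has density more than $\sqrt\eps$. So $K$ misses it with probability at most $\exp(-t\sqrt\eps)$. With probability at least $1-1/(2|\ff|)$, therefore, $K$ meets all these sets of density more than $\eps$. In that event it has the required ratio.

The points of $K$ are the sums $\sum_i(x^i\otimes\tilde y^i+\tilde x^i\otimes y^i)$ in which each $\tilde y^i$ is nonnegative with equal column sums, each $\tilde x^i$ is nonnegative with equal row sums, and these $2t$ common values add up to $1$. This description has at most $2t(m+n)^2$ variables. Finally, $\ln|\ff|\leq(m+n)\ln(m+n)$.
\end{proof}

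This neighborhood can also be searched directly with $O(tm^2n^2)$ arithmetic operations, since the best $y$ for a given $x$, or the best $x$ for a given $y$, is found by taking column or row minima.

\begin{corollary}
Let $m=n$ and $n\to\infty$.
\begin{itemize}
\item[\textup{(a)}] For fixed $a>0$, neighborhoods of size at most $n^a$ have domination ratio at most $1-n^{-2a-o(1)}$, while size $O(n^{a+8})$ suffices for ratio $1-n^{-2a}$.
\item[\textup{(b)}] If $\eps\geq n^{-2n}$ and $\ln(1/\eps)/\ln n\to\infty$, then the least size of a neighborhood with domination ratio at least $1-\eps$ is $\eps^{-1/2+o(1)}$.
\item[\textup{(c)}] The semidefinite extension complexity of $\pp$ is $n^{(1+o(1))n}$.
\end{itemize}
\end{corollary}
\begin{proof}
Parts (a) and (b) follow from Theorems~\ref{thm:lower} and~\ref{thm:upper}, as $\eta$ is arbitrary. For (c), the neighborhood $K=\pp$ has domination ratio $1$, so Theorem~\ref{thm:lower} applies with $\eps=n^{-2n}$. Conversely, using every $x\in\xx$ in the linear program above describes $\pp$ with $n^{n+2}$ variables.
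\end{proof}

\subsection{The standard quadratic assignment problem}

Our definitions apply to QAP, with $\ff$ the set of the $n!$ arrays $x\otimes x$ for permutation matrices $x$. Here the square root saving disappears.

\begin{theorem}\label{thm:qap}
For every $\eta>0$ there is $c(\eta)>0$ such that, for $1/n!\leq\eps<1$, every QAP neighborhood with domination ratio at least $1-\eps$ has size at least $c(\eta)\,\eps^{-1+\eta}$. Size $O(n^6/\eps)$ suffices for this ratio. The semidefinite extension complexity of the QAP polytope is $(n!)^{1-o(1)}$.
\end{theorem}
\begin{proof}
Choose $k$ and $N$ by \eqref{eq:param}, now with $E=1/\eps\leq n^n$ and $\ell=n$. Again we may assume that $E$ is large. Label the positions in the first $k$ rows of $x$ as before, and for $a\in[N]^k$ let $\ff_a$ be the set of solutions with row labels $a$. Each class has at most $2n/N$ positions, and $n(n-1)\cdots(n-k+1)\geq(n!)^{k/n}\geq(n/3)^k$. So $\ff_a$ has density at most $(6/N)^k$.

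At least a third of all permutations differ from $s$ in every row, so the sets $\ff_a$ have total density at least $1/3$. Those of density at most $\eps$ contribute at most $\eps N^k\leq1/6$. Hence the set $\Aa=\{a\in[N]^k:|\ff_a|>\eps|\ff|\}$ satisfies
\[
|\Aa|\geq\tfrac16(N/6)^k\geq(N/36)^k,
\]
and Theorem~\ref{thm:rank} applies to it. The part of the proof of Theorem~\ref{thm:lower} after \eqref{eq:heavy} needs only that $|\ff_a|>\eps|\ff|$ for $a\in\Aa$. It applies with $b_j=a_j$, and gives $2T\geq E^{1-2\eta}$. Replacing $\eta$ by $\eta/2$ proves the lower bound.

For the upper bound, take the convex hull of $\lceil\eps^{-1}(n^4+1)\ln(2\cdot n!)\rceil$ random solutions and use the union bound from the proof of Theorem~\ref{thm:upper}. The last assertion follows from the lower bound with $\eps=1/n!$, since the polytope is the convex hull of $n!$ points.
\end{proof}

\end{document}
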